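# Interpolation and Strong Amalgamation for Arrays with Interval Diff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghilardi, Gianola and Kapur proved that arrays with a maxdiff operation have quantifier-free interpolants over every index theory. We extend their theory with splicing and with the last difference before, and the first difference after, a given index, so that segments of arrays can be compared and copied in place. We determine exactly the index theories over which the extension has quantifier-free interpolants, and show that it then has general interpolation too. For index theories with a model completion, the criterion is definable completeness of the non-negative indexes. It holds for total orders, difference logic, and linear integer and real arithmetic. For these four theories we give an interpolation algorithm that introduces polynomially many common names, whose definitions are computed by quantifier elimination. For the original maxdiff theory, over every index theory, we prove strong amalgamation and show that $w+1$ nested diffs suffice when each formula writes at no more than $w$ index terms. This bound is optimal whenever there can be infinitely many positive indexes.

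## 1 Introduction

An interpolation-based model checker [13] cuts the formula describing an infeasible error trace into two parts $A$ and $B$. It then looks for a consequence of $A$, in the common variables, that contradicts $B$. Such formulae are the material from which invariants are built. They go back to an SMT solver, so one wants them quantifier-free. The invariants that can be found in this way are limited by the quantifier-free language of the theory, and enlarging the language may destroy interpolation.

Arrays illustrate the difficulty. The extensional theory needs a Skolem function $\mathtt{diff}$ to have quantifier-free interpolants [4], and the array property fragment [3] is not closed under interpolation [11]. Ghilardi, Gianola and Kapur [9] let $\mathtt{diff}(a,b)$ be the *largest* index where $a$ and $b$ differ. They proved that the resulting theory $\mathcal{ARD}(T_I)$ has amalgamation, hence quantifier-free interpolation, for every index theory $T_I$. Their algorithm comes with a bound only for pure total orders, and they ask for bounds in the other cases.

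With Naso, they later studied a variant with contiguous arrays [10]. They obtained a polynomial reduction to interpolation in $T_I\cup\mathcal{EUF}$ and, after adding constant arrays, strong amalgamation. Raya and Ringeissen [15] recently treated pointwise relations between arrays, without an order on the indexes.

Maxdiff inspects arrays from the right end. Yet a loop copying $a$ into $b$ from left to right has the invariant "$a$ and $b$ agree below $I$", and no quantifier-free maxdiff formula expresses this (see Section 7). We therefore add three operations:

- $\mathtt{prev}(a,b,i)$, the last difference before $i$;
- $\mathtt{next}(a,b,i)$, the first difference after $i$;
- $\mathtt{splice}(a,b,i)$, the array that follows $a$ below $i$ and $b$ from $i$ on.

We call the resulting theory $\mathcal{ARI}(T_I)$, *arrays with interval diff*. The invariant above becomes $\mathtt{splice}(a,b,I)=b$. Decision procedures for range operations are known [3,8]; our subject is interpolation. The results are as follows.

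1. $\mathcal{ARI}(T_I)$ has quantifier-free interpolation iff it has general interpolation, iff $T_I$ is *gap-separating* (Theorem 2). If $T_I$ has a model completion, this means that non-empty bounded definable sets of non-negative indexes have suprema (Corollary 1). All the examples of index theories in [9] qualify, but some index theories do not.
2. For these examples, and for any index theory given by a decidable, Dedekind complete structure with quantifier elimination, polynomially many common names and instances suffice (Theorem 3). This is not a bound on running time, because some names are defined by quantifier elimination.
3. For every index theory, $\mathcal{ARD}(T_I)$ has strong amalgamation. Its plain interpolation problem reduces in polynomial time to that of $T_I\cup\mathcal{EUF}$, using $w+1$ nested diffs for formulae that write at no more than $w$ index terms (Theorem 4). This depth is optimal if $T_I$ allows infinitely many positive indexes (Theorem 5).

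The first two items are the main contribution. The third answers the question of [9] for the theory considered there, and its positive part parallels the results of [10] for contiguous arrays.

Section 2 fixes notation and Section 3 introduces the theory. Section 4 treats satisfiability and proves a gluing lemma used throughout. Sections 5, 6 and 7 prove the three items in turn, and Section 8 concludes.

## 2 Formal Preliminaries

We work in many-sorted first-order logic with equality, over countable signatures.

*Interpolation properties.* A theory $T$ has *quantifier-free interpolation* if, whenever $A,B$ are quantifier-free and $A\wedge B$ is $T$-unsatisfiable, there is a quantifier-free $\theta$ in their common variables with $A\vdash_T\theta$ and $\theta\wedge B$ $T$-unsatisfiable. It has *general* quantifier-free interpolation if this remains true when $A$ and $B$ contain free function and predicate symbols, and $\theta$ may use only the shared ones.

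*Amalgamation.* An *amalgam* of two models $M_1,M_2$ of $T$ over a common substructure $N$ is a model of $T$ with embeddings of $M_1$ and $M_2$ that agree on $N$. It is *strong* if the two images meet only in the image of $N$. We identify $N$ with its image and speak of *$N$-embeddings*. The theory has *(strong) amalgamation* if (strong) amalgams always exist.

**Theorem 1 ([2,5]).** *A universal theory has quantifier-free interpolation iff it has amalgamation. It has general quantifier-free interpolation iff it has strong amalgamation.*

*Index theories.* Following [9], an *index theory* $T_I$ is a one-sorted universal theory that extends the theory $TO$ of total orders with a constant $0$, is stably infinite, has strong amalgamation, and has decidable quantifier-free satisfiability. Examples are $TO$, integer difference logic $\mathcal{IDL}$, and the linear arithmetics $\mathcal{LIA}$ and $\mathcal{LRA}$ with symbols for division by positive integers. We write $T_I\cup\mathcal{EUF}$ for the extension of $T_I$ by a sort of elements and free function symbols. It has quantifier-free interpolants using only the shared free symbols [5,9].

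A *model completion* of $T_I$ is a theory $T^*$ in the same signature that has quantifier elimination and the same universal consequences as $T_I$. Every model of $T_I$ extends to a model of $T^*$, and embeddings between models of $T^*$ are elementary. We need the following standard fact.

**Lemma 1.** *Let $T^*$ be a model completion of an index theory. If $s$ is definable from $\bar p$ in $M\models T^*$, then $s=t(\bar p)$ for some term $t$.*

*Proof.* Otherwise take a strong amalgam of two copies of $M$ over the substructure generated by $\bar p$, and extend it to a model of $T^*$. Both copies are elementary substructures of this model, so the formula defining $s$ has two solutions there, which is impossible. ∎

## 3 Arrays with Interval Diff

The sorts are $\mathtt{INDEX}$, $\mathtt{ELEM}$ and $\mathtt{ARRAY}$. Besides the symbols of $T_I$ there are an element constant $\bot$, an array constant $\varepsilon$, the read operation, written $a[i]$, and the five operations below. In the last column, "$a=b$ on $\gamma$" abbreviates the *agreement clause* $\forall h\,(\gamma\to a[h]=b[h])$, and $\gamma$ is its *guard*.

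| Atom | Ground part | Agreement clauses |
|---|---|---|
| $a=wr(b,i,e)$ | $i\ge0\to a[i]=e$ | $a=b$ on $h\ne i$ |
| $k=\mathtt{diff}(a,b)$ | $k\ge0\wedge(k>0\to a[k]\ne b[k])$ | $a=b$ on $h>k$ |
| $k=\mathtt{prev}(a,b,i)$ | $k\ge0\wedge(k>0\to (k<i\wedge a[k]\ne b[k]))$ | $a=b$ on $k<h<i$ |
| $k=\mathtt{next}(a,b,i)$ | $k=0\vee(0\le i<k\wedge a[k]\ne b[k])$ | $a=b$ on $0\le i<h\wedge(k=0\vee h<k)$ |
| $a=\mathtt{splice}(b,c,i)$ | none | $a=b$ on $h<i$; $\ a=c$ on $h\ge i$ |

The *unfolding* of an atom is the conjunction of its ground part and its agreement clauses. The axioms of $\mathcal{ARI}(T_I)$ are those of $T_I$, the statements that each atom implies its unfolding, and the universal closures of
$$i<0\to a[i]=\bot,\qquad \varepsilon[i]=\bot,\qquad a\ne b\to a[\mathtt{diff}(a,b)]\ne b[\mathtt{diff}(a,b)].$$
The theory is universal. Each atom is equivalent to its unfolding, since the unfolding determines the left-hand side uniquely. The three search operations return $0$ when they find nothing. Keeping only the first two rows of the table gives an axiomatization of the theory $\mathcal{ARD}(T_I)$ of [9].

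For $i\le j$, agreement of $a$ and $b$ on $[i,j]$ is expressed by
$$\mathrm{Eq}(a,b,i,j):\equiv\ a[j]=b[j]\ \wedge\ \mathtt{splice}(a,\mathtt{splice}(b,a,j),i)=a.$$

Given $I\models T_I$ and a set $E\ni\bot$, consider the functions $I\to E$ that differ from $\bot$ at only finitely many indexes, all non-negative. They form a model of $\mathcal{ARI}(T_I)$, which we denote by $\mathrm{Fin}(I,E)$.

### 3.1 Our roadmap

**The algorithm.** Suppose $A$ forces two common arrays to agree on an interval whose endpoints only $A$ can name. If a common term $p$ lies in the interval, then $\mathtt{prev}$ and $\mathtt{next}$ at $p$ pass this information to $B$. We call $p$ a *pivot*.

*Example 1.* Over $\mathcal{LRA}$, let $c,r$ be the common variables, write $p$ for $r/2$, and take
$$A\equiv 0\le i\le p\wedge \mathrm{Eq}(c,\varepsilon,i,i+p),\qquad B\equiv j\le p\le j'\le j+p\wedge c[j]\ne\bot\wedge c[j']\ne\bot .$$
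Every interval allowed by $A$ contains $p$. An interpolant is
$$c[p]=\bot\wedge\big(\mathtt{next}(c,\varepsilon,p)=0\ \vee\ \mathtt{next}(c,\varepsilon,p)-\mathtt{prev}(c,\varepsilon,p)>p\big).$$

In general each solution of $A$ or $B$ determines several intervals. Either the intervals of the two sides can be chosen disjoint, or a few points meet the intervals of every solution on one side. The algorithm makes those points new pivots. Their role resembles that of the separating terms of [16].

**The proof.** To amalgamate array models, we must keep the new indexes of one model out of the intervals constrained by the other. It turns out that this matters only inside the gaps of the common order. We show that if one interval in a gap can always be moved off itself, then finitely many can be moved simultaneously. An interval that cannot be moved yields a pair of formulae with no interpolant.

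## 4 Satisfiability and Gluing

A *base formula* is a Boolean combination of $T_I$-atoms and equalities between element variables. A *flat formula* is a conjunction of a base formula, atoms $e=a[i]$, and atoms from the table, where the last two kinds have only variables as arguments. We regard $0,\bot,\varepsilon$ as variables with fixed values that belong to every formula.

Every quantifier-free formula can be flattened in polynomial time. Replace each array equality $a=b$ by $\mathtt{diff}(a,b)=0\wedge a[0]=b[0]$, and name subterms by fresh variables. If $A$ and $B$ receive different fresh variables, their interpolants are unchanged.

A *table* for a flat formula $A$ over $(I,E)$ consists of:

- values for the index and element variables;
- a finite *domain* $H\subseteq I$ containing the set $X$ of values of the index variables;
- a function $H\to E$ for each array variable.

The base formula, the read atoms and the ground parts must hold. For each $h\in H$, the agreement clauses must hold at $h$, and $a[h]=\bot$ must hold if $h<0$ or $a$ is $\varepsilon$.

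**Lemma 2.** *A flat formula is satisfiable iff it has a table. Every table over $(I,E)$ extends to a solution in $\mathrm{Fin}(I,E)$.*

*Proof.* A solution restricts to a table with domain $X$. Conversely, extend all arrays by $\bot$ outside $H$. Then all unfoldings hold. ∎

Instantiate the conditions on tables with the index variables of $A$, as in [3,9], and read arrays as function symbols. This gives a $T_I\cup\mathcal{EUF}$-formula $A^\flat$ of polynomial size. Next replace each $a[h]$ by an element variable $a_h$ and add the clauses $h=h'\to a_h=a_{h'}$. This gives a base formula $\widehat A$ whose solutions are the tables with $H=X$.

Hence quantifier-free satisfiability is decidable. Lemma 2 applies to both theories, so $\mathcal{ARI}(T_I)$ is conservative over $\mathcal{ARD}(T_I)$ for quantifier-free formulae.

Fix the values of the index variables of $A$. For $h\in I$, let $\approx^A_h$ be the equivalence relation on array variables generated by the agreement clauses whose guard holds at $h$. This is a version of weak equivalence [7]. A *cell* is an interval $(l,u)$ between consecutive points of $X\cup\{\pm\infty\}$. Guards compare $h$ only with points of $X$, so:

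**(C)** If $h\notin X$ and $a\approx_h^Ab$, then in any solution or table with these index values, $a$ and $b$ agree wherever they are defined in the cell of $h$.

**Lemma 3 (Gluing).** *Take tables for $A$ and $B$ over the same $(I,E)$, with domains $H_A,H_B$. Assume that they agree on the common index and element variables, and on the common arrays over $H_A\cap H_B$. Assume also:*

**(G)** *If $h\in H_B\setminus H_A$ and $c\approx^A_hc'$ for common arrays $c,c'$, then $c[h]=c'[h]$ in the table for $B$. The same holds with $A$ and $B$ exchanged.*

*Then the tables extend to a solution of $A\wedge B$ in $\mathrm{Fin}(I,E)$ in which all arrays are $\bot$ outside $H_A\cup H_B$. It remains a solution if, at each of finitely many $h\ge0$ outside $H_A\cup H_B$, we give one value $e\neq\bot$ to all members of a $\approx_h^A$-class containing no common array.*

*Proof.* Let $h\in H_B\setminus H_A$. To each $\approx^A_h$-class containing a common array, give at $h$ the value that this array has in the table for $B$. By (G) this is well defined. To the other classes give $\bot$. If $h<0$, all these values are $\bot$. Proceed symmetrically on $H_A\setminus H_B$, and use $\bot$ outside both domains.

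All agreement clauses now hold at every index. The remaining conditions involve only entries of the original tables. The last modification keeps values constant on $\approx_h^A$-classes, and changes no table entry and no array of $B$. ∎

## 5 Amalgamation

A *gap* of $N\models T_I$ is a partition $(L,U)$ of $N$ such that $L<U$, $0\in L$, $L$ has no maximum, and $U$ is non-empty and has no minimum. An element of an extension of $N$ *lies in the gap* if it is above $L$ and below $U$.

**Definition 1.** An index theory $T_I$ is *gap-separating* if the following holds. Whenever $N\subseteq M$ are models of $T_I$ and $x<x'$ in $M$ lie in the same gap of $N$, there are $N$-embeddings $\mu,\mu'$ of $M$ into a model of $T_I$ with $\mu(x')<\mu'(x)$.

For a closed interval $J=[x,x']$, we write $\mu(J)$ for the whole interval $[\mu(x),\mu(x')]$ of the target. The next lemma is an analogue for intervals of Neumann's separation lemma [14].

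**Lemma 4.** *Let $T_I$ be gap-separating and let $N\subseteq M$ be models of $T_I$. Let $J_1,\dots,J_d$ be closed intervals of $M$, each of which is a singleton outside $N$ or lies in a gap of $N$. Then there are $N$-embeddings $\mu,\mu'$ of $M$ into a model of $T_I$ such that $\mu(J_i)\cap\mu'(J_j)=\emptyset$ for all $i,j$.*

*Proof.* Let $\mathcal E$ be a finite non-empty list of $N$-embeddings of $M$ into one model $M'$. The *load* of $J_i$ is the maximum, over $h\in M'$, of the fraction of $\mu\in\mathcal E$ with $h\in\mu(J_i)$.

Given $N$-embeddings $\nu,\nu':M'\to M''$, we may replace $\mathcal E$ by the concatenation of $\nu\mathcal E$ and $\nu'\mathcal E$. This increases no load. Indeed, if the images under $\nu$ of finitely many closed intervals share a point, then the intervals themselves share their largest left endpoint, and likewise for $\nu'$.

For any given $i$, we can choose $\nu,\nu'$ so that the load of $J_i$ is at least halved. If $J_i$ is a singleton, take a strong amalgam of two copies of $M'$ over $N$. Otherwise all the $\mu(J_i)$ lie in the same gap, and we apply Definition 1 to the endpoints of their convex hull. In both cases no point is covered by both a $\nu\mu(J_i)$ and a $\nu'\mu'(J_i)$ with $\mu,\mu'\in\mathcal E$.

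Start with the identity and repeat until all loads are below $1/(2d^2)$. Pick $\mu,\mu'\in\mathcal E$ independently and uniformly. If $\mu(J_i)$ meets $\mu'(J_j)$, then one of them contains the left endpoint of the other. This has probability less than $1/d^2$. So some choice avoids all $d^2$ events. ∎

Let $\mathcal N\subseteq\mathcal M$ be models of one of our array theories. We write $N,M$ for their index structures. Call an array $a\in\mathcal M\setminus\mathcal N$ *tame* if every index or element term in $a$ and parameters from $\mathcal N$ has its value in $\mathcal N$.

**Lemma 5.** *Let $\mathcal N\subseteq\mathcal M$ be models of $\mathcal{ARI}(T_I)$ and let $a$ be tame. There is a non-empty set $L_a\subseteq N$ of non-negative indexes, without maximum, with the following property. If $h\in L_a$, if $u\in M\cup\{\infty\}$ is above $L_a$, and if $c$ is an array of $\mathcal N$, then $a$ and $c$ differ at some index of $M$ in $(h,u)$.*

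*Proof.* Let $L_a$ consist of those $i\ge0$ in $N$ such that some array of $\mathcal N$ agrees with $a$ at all indexes of $M$ below $i$. Then $0\in L_a$.

Suppose $c$ witnesses $i\in L_a$. By tameness, $c'=wr(c,i,a[i])$ and $k=\mathtt{next}(a,c',i)$ belong to $\mathcal N$. Since $a\ne c'$, we have $k>i$, and $c'$ witnesses $k\in L_a$. So $L_a$ has no maximum.

Now suppose that $a$ and $c$ agree on $(h,u)$. Then $k=\mathtt{next}(a,c,h)$ lies in $N$, and $k=0$ or $k\ge u$. Choose $l\in L_a$ with $l>h$, witnessed by $c_0$. The array $\mathtt{splice}(c_0,c,l)\in\mathcal N$ equals $a$ if $k=0$, and witnesses $k\in L_a$ otherwise. Both are impossible. ∎

**Theorem 2.** *For an index theory $T_I$, the following are equivalent:*

1. *$T_I$ is gap-separating;*
2. *$\mathcal{ARI}(T_I)$ has strong amalgamation, that is, general quantifier-free interpolation;*
3. *$\mathcal{ARI}(T_I)$ has amalgamation, that is, quantifier-free interpolation.*

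*Proof.* The reformulations come from Theorem 1, and (2)⇒(3) is trivial.

**(1)⇒(2).** Let $\mathcal M_1,\mathcal M_2$ be models whose intersection is the common substructure $\mathcal N$. By compactness, it suffices to satisfy finitely many literals from their diagrams, together with a finite set $S$ of disequalities $s_1\ne s_2$, where $s_1\in\mathcal M_1\setminus\mathcal N$ and $s_2\in\mathcal M_2\setminus\mathcal N$.

The diagram literals follow from flat formulae $A$ and $B$, true in $\mathcal M_1$ and $\mathcal M_2$ respectively, whose variables are names of elements. Suppose $a\neq b$ is an array disequality in $S$ and $a$ is not tame. Choose an index or element term $t(a,\bar n)$, with $\bar n$ in $\mathcal N$, whose value lies outside $\mathcal N$. Add to $A$ flat atoms recording this value, and to $B$ flat atoms recording the value of $t(b,\bar n)$ in $\mathcal M_2$.

Regard every name of an element of $\mathcal N$ used in $A$ or $B$ as a variable of both. Let $X\subseteq M_1$ and $Y\subseteq M_2$ be the sets of named indexes. Thus $X\cap N=Y\cap N$.

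*Step 1: the indexes.* Take an amalgam $M$ of $M_1$ and $M_2$ over $N$. Apply Lemma 4 to the singletons from $(X\cup Y)\setminus N$ and to all closed intervals that have endpoints in $X\cup Y$ and lie in a gap of $N$. Let $I$ be the target model, and embed $M_1$ in it by $\mu$ and $M_2$ by $\mu'$. In $I$ we have $X\cap Y=X\cap N$, and:

$(*)$ No point of $Y$ is between two points of $X$ that lie in one gap of $N$. The same holds with $X$ and $Y$ exchanged.

Let $E$ consist of the elements of sort $\mathtt{ELEM}$ of both models and one new element. Restricting $\mathcal M_1$ to $X$ and $\mathcal M_2$ to $Y$ gives tables over $(I,E)$ that agree as Lemma 3 requires.

*Step 2: condition (G).* Let $h\in Y\setminus X$, so that $h\notin N$. Suppose that $c\approx_h^Ac'$ for common arrays $c,c'$, but $c[h]\ne c'[h]$ in $\mathcal M_2$. Then $h>0$. Let $L$ and $U$ be the parts of $N$ below and above $h$, and let $\Delta$ be the set of indexes of $N$ where $c,c'$ differ. Since $\mathcal N$ is a substructure of $\mathcal M_2$:

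- for $n\in L$ with $n\ge0$, the index $\mathtt{next}(c,c',n)$ is in $\Delta\cap L$ and above $n$;
- $\mathtt{diff}(c,c')\in U$;
- for $n\in U$, the index $\mathtt{prev}(c,c',n)$ is in $\Delta\cap U$ and below $n$.

So $(L,U)$ is a gap, $\Delta\cap L$ is cofinal in $L$, and $\Delta\cap U$ is coinitial in $U$. By (C), applied to $\mathcal M_1$, the cell $(l,u)$ of $h$ with respect to $X$ contains no point of $\Delta$. Hence $l$ and $u$ are points of $X$ lying in this gap, contrary to $(*)$. The other half of (G) is symmetric.

Lemma 3 now gives a solution of $A\wedge B$. It satisfies the index and element disequalities of $S$. It also satisfies each $a\ne b$ in $S$ with $a$ not tame, because $t(a,\bar n)$ and $t(b,\bar n)$ receive different values.

*Step 3: tame arrays.* For each tame $a$ on the left of a disequality in $S$, choose $h_a\in L_a\setminus(X\cup Y)$ so large that every point of $X$ above $h_a$ is above all of $L_a$. Choose different indexes for different arrays. This is possible since $L_a$ has no maximum.

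By (C) and Lemma 5, the $\approx^A_{h_a}$-class of $a$ contains no common array. Give this class a value other than $\bot$ at $h_a$, as Lemma 3 allows. All arrays of $B$ are $\bot$ there, so the remaining disequalities hold.

**(3)⇒(1).** Suppose Definition 1 fails for $N,M,x,x'$ and the gap $(L,U)$. Apply compactness to two copies of the diagram of $M$ sharing the constants from $N$. We obtain a conjunction of literals $\delta(x,x',\bar z,\bar p)$, true in $M$, with $\bar p$ in $N$ and including $0<x<x'$, such that
$$T_I\vdash\delta(x,x',\bar z,\bar p)\wedge\delta(y,y',\bar z',\bar p)\to y\le x' .$$
By symmetry the premise also implies $x\le y'$. So it implies that $y\in[x,x']$ or $x\in[y,y']$. Therefore the following formulae are jointly unsatisfiable:
$$\begin{aligned}A&\equiv\delta(x,x',\bar z,\bar p)\wedge\mathrm{Eq}(c,\varepsilon,x,x')\wedge d[x]\ne\bot,\\ B&\equiv\delta(y,y',\bar z',\bar p)\wedge\mathrm{Eq}(d,\varepsilon,y,y')\wedge c[y]\ne\bot.\end{aligned}$$
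We show that they have no interpolant $\theta(c,d,\bar p)$.

Replace $N$ by a countable substructure containing $\bar p$ on which $(L,U)$ still induces a gap. Choose $0<l_0<l_1<\cdots$ cofinal in $L$ and $u_0>u_1>\cdots$ coinitial in $U$. Put $D_n=\{l_j,u_j:j\le n\}$.

Define assignments $\alpha_n,\beta_n$ in $\mathrm{Fin}(M,\{\bot,e,e'\})$ as follows. In both, $\bar p$ has its given values, and on $D_n$ the array $c$ has value $e$ and $d$ has value $e'$. In addition, $d[x]=e'$ under $\alpha_n$, and $c[x]=e$ under $\beta_n$. All other entries are $\bot$. Then $\alpha_n$ extends to a solution of $A$, and $\beta_n$ to a solution of $B$.

A *window* is an interval $(l,u)$ of $M$ with $l\in L$ and $u\in U$. We claim that each term in $c,d,\bar p$ behaves as follows under all $\alpha_n,\beta_n$ with $n$ large enough.

- An index term has a fixed value in $N$, and an element term has a fixed value.
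- An array term coincides, on some fixed window, with a fixed one of $c,d,\varepsilon$, called its *base*. Outside the window it coincides with a fixed function whose support is a finite subset of $N$.

The second property survives shrinking the window, because every window contains $x$ and all but finitely many of the $l_j,u_j$.

The claim is clear for variables and constants. For a compound term, take one window $W$ for all its array arguments, small enough to exclude the values of its index arguments. The cases of $T_I$-symbols, reads and writes are immediate. A splice coincides on $W$ with one of its two arguments, and is fixed outside $W$.

It remains to treat $\mathtt{diff}$, $\mathtt{prev}$ and $\mathtt{next}$. If the two arrays have the same base, they agree on $W$, so the fixed parts determine the result. Otherwise choose $j$ with $l_j,u_j\in W$. For large $n$, the arrays differ at both $l_j$ and $u_j$. A search starting outside $W$ therefore never enters $(l_j,u_j)$, and the fixed parts for this smaller window determine the result. In both cases the result lies in $N$. This proves the claim.

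For large $n$, two array terms are equal iff they have the same base and the same fixed part outside a common window. So every atom, and hence every quantifier-free $\theta(c,d,\bar p)$, has the same truth value under $\alpha_n$ and $\beta_n$ for large $n$. No such $\theta$ is an interpolant. ∎

**Corollary 1.** *Let the index theory $T_I$ have a model completion $T^*$. The conditions of Theorem 2 hold iff, in every model of $T^*$, every non-empty set of non-negative indexes that is definable with parameters and bounded above has a supremum. In particular, they hold for $TO$, $\mathcal{IDL}$, $\mathcal{LIA}$ and $\mathcal{LRA}$.*

*Proof.* Suppose the suprema exist but Definition 1 fails. Take $\delta$ as in the last proof, and extend $M$ to a model of $T^*$. The set defined there by $\exists y'\bar z'\,\delta(y,y',\bar z',\bar p)$ contains $x$ and is bounded by $x'$. Its supremum lies in $[x,x']$, and belongs to $N$ by Lemma 1. But $[x,x']$ lies in a gap of $N$, a contradiction.

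Conversely, suppose such a set has no supremum in $N\models T^*$. Its downward closure $L$ is the lower part of a gap, and is defined by a quantifier-free formula $\lambda$ with parameters in $N$. By compactness, some elementary extension $M$ has points $x<x'$ in this gap with $\lambda(x)$ and $\neg\lambda(x')$. Any amalgam of two copies of $M$ over $N$ extends to a model of $T^*$. This is an elementary extension of $N$, so $\lambda$ is downward closed in it. Hence $\mu'(x)<\mu(x')$ always holds, and Definition 1 fails.

The model completions of the four examples are complete theories of structures on $\mathbb Z$ or $\mathbb R$, where all the required suprema exist. ∎

*Example 2.* Extend $TO$ by a unary predicate $P$ and an axiom saying that $P$ is downward closed. This is an index theory: to amalgamate strongly, put the new points satisfying $P$ before the other new points in each cut. It is not gap-separating. Take $N=\mathbb Q$ with $P$ true below $\sqrt2$, and add points $x\in P$ and $x'\notin P$ in that gap. So over this theory, $\mathcal{ARD}$ has quantifier-free interpolation and $\mathcal{ARI}$ does not.

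## 6 An interpolation algorithm

Call an index theory *standard* if it axiomatizes the universal theory of a structure $\mathbb I$ whose order is Dedekind complete and whose full theory is decidable and has quantifier elimination. The four theories of Corollary 1 are standard. Bounded closed intervals of $\mathbb I$ are compact in the order topology.

Fix a standard theory and a countably infinite set $E\ni\bot$. A satisfiable base formula has a solution in $(\mathbb I,E)$. By Lemma 2, we can therefore test all quantifier-free formulae in $\mathrm{Fin}(\mathbb I,E)$.

A set of points *pierces* a family of sets if it meets every member. The next lemma adapts Alon's argument for $d$-intervals [1] to two families.

**Lemma 6.** *Let $F,G$ be families of subsets of a compact linear order, each member being a union of at most $n$ closed intervals. If every member of $F$ meets every member of $G$, then one of the families is pierced by at most $2n^2$ points.*

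*Proof.* The tuples of $2n^2$ points that meet a given member form a closed set. By compactness, we may therefore assume that $F,G$ are finite. We may also assume that they are non-empty. Let $Z$ be the set of left endpoints of all the intervals.

Suppose each family carries a probability distribution under which every point of $Z$ is covered with probability less than $1/(2n)$. Draw one member from each, independently. They meet, so one contains a left endpoint of the other. This event has probability less than $2n\cdot\frac1{2n}=1$, a contradiction.

So for one family, say $F$, every distribution covers some point of $Z$ with probability at least $1/(2n)$. By the minimax theorem, there is a distribution $\rho$ on $Z$ giving mass at least $1/(2n)$ to each member of $F$. Each member then contains an interval of mass at least $1/(2n^2)$. For $1\le j\le2n^2$, let $z_j$ be the least $z\in Z$ with $\rho(\{z':z'\le z\})\ge j/(2n^2)$. Every interval of mass at least $1/(2n^2)$ contains some $z_j$. ∎

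Let $A,B$ be flat, with at most $n$ index variables each and with $m$ common arrays, counting $0$ and $\varepsilon$. The algorithm builds flat extensions $A_t,B_t$ and sets $P_t$ of common index variables, the pivots. *Whenever $p$ becomes a pivot*, we add to both formulae the atoms
$$k=\mathtt{prev}(c,c',p),\qquad k'=\mathtt{next}(c,c',p),$$
with fresh common variables $k,k'$, for each pair of common arrays $c,c'$.

Let $K_t$ be the set of all common index variables at stage $t$. Let $\bar v_t$ list the variables shared by $\widehat A_t$ and $\widehat B_t$. These are the variables in $K_t$, the common element variables, and the $c_k$ with $c$ common and $k\in K_t$.

**Initialization.** For each common array $c$, add $k_c=\mathtt{diff}(c,\varepsilon)$ to both formulae, with $k_c$ fresh. Let $P_0$ consist of the $k_c$ and the original common index variables. Write $\omega$ for the largest value of a variable in $P_0$.

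Fix values for $\bar v_t$ and a solution of $\widehat A_t$ extending them. Let $X$ be the set of values of the index variables of the *original* formula $A$. An interval $[x,x']$ with $x\le x'$ in $X$ is *exposed* if it is contained in $[0,\omega]$ and contains no value of a pivot in $P_t$. The *exposed set* of the solution is the union of these intervals. It is a union of at most $n$ closed intervals.

Let $F_t(\bar v_t)$ be the family of exposed sets of all solutions extending the given values. Define $G_t(\bar v_t)$ in the same way for $B$, writing $Y$ in place of $X$.

**Loop** (for $t=0,\dots,4n-1$). Let $f_t(\bar v_t)$ be the lexicographically least tuple in $[0,\omega]^{2n^2}$ piercing $F_t(\bar v_t)$, or the zero tuple if there is none. Define $g_t$ in the same way from $G_t$. Obtain $P_{t+1}$ by adding $4n^2$ fresh pivots that name the coordinates of $f_t$ and $g_t$.

The least tuple exists because the piercing tuples form a compact set. The functions $f_t,g_t$ are first-order definable in $(\mathbb I,E)$.

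Moreover, each coordinate can be effectively written as a finite case distinction among $T_I$-terms, with base formulae as conditions. To see this, fix the pattern of equalities among the element parameters and eliminate the quantifiers over the infinite pure set $E$. This leaves a function definable in $\mathbb I$. By Lemma 1 and compactness, its value is always given by one of finitely many terms. Decidability lets us find such terms by enumeration, and quantifier elimination gives the conditions.

Let $\mathrm{Def}$ be the base formula collecting these definitions, and put $R=4n$.

**Output.** Compute a base interpolant of $\widehat A_R\wedge\mathrm{Def}$ and $\widehat B_R\wedge\mathrm{Def}$. Replace each $c_k$ by $c[k]$, also in the case conditions. Eliminate the new index variables in reverse order of creation, using their defining terms or case distinctions.

**Theorem 3.** *Let $T_I$ be standard and let $A\wedge B$ be $\mathcal{ARI}(T_I)$-unsatisfiable. Then $\widehat A_R\wedge\widehat B_R\wedge\mathrm{Def}$ is unsatisfiable, and the output is a quantifier-free interpolant of $A$ and $B$. The algorithm introduces $O(m^2(m+n^3))$ common index names, and $\widehat A_R,\widehat B_R$ have polynomial size.*

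*Proof.* There are at most $n+m+16n^3$ pivots, which gives the bounds. A solution of $A$ in $\mathrm{Fin}(\mathbb I,E)$ extends, by evaluating the definitions, to a solution of $\widehat A_R\wedge\mathrm{Def}$, and likewise for $B$. So the output is an interpolant once unsatisfiability is proved.

Suppose $\sigma$ solves $\widehat A_R\wedge\widehat B_R\wedge\mathrm{Def}$ in $(\mathbb I,E)$. It also solves each $\widehat A_t$ and $\widehat B_t$. Count, on both sides, the exposed intervals of $\sigma$ that are singletons or join consecutive points of $X$, respectively $Y$. These intervals cover the exposed sets. Their number is at most $4n-2$ and does not increase with $t$.

Take $F_t,G_t$ at the values given by $\sigma$. If every member of $F_t$ meets every member of $G_t$, then by Lemma 6 the new pivots pierce one of the families, and the count decreases. This cannot happen $4n$ times. So for some $t$ there are solutions of $\widehat A_t$ and $\widehat B_t$ that agree on $\bar v_t$ and have disjoint exposed sets.

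These solutions give tables for $A$ and $B$ with domains $H_A=X\cup K$ and $H_B=Y\cup K$, where $K$ is the set of values of $K_t$. We check the hypotheses of Lemma 3.

In both tables the common arrays are $\bot$ outside $[0,\omega]$, and the tables agree on them over $K$. A point of $(X\cap Y)\setminus K$ inside $[0,\omega]$ would lie in both exposed sets. So the tables agree on the common arrays over all of $H_A\cap H_B$.

For (G), let $h\in H_B\setminus H_A$ and $c\approx^A_hc'$, and suppose $c[h]\ne c'[h]$ in the table for $B$. Then $h\in Y\cap(0,\omega)$ and $h$ is not a pivot. So $h$ is in the exposed set for $B$, and hence not in that for $A$.

Let $(l,u)$ be the cell of $h$ with respect to $X$, so that $l\ge0$. Then $[l,u]$ contains a pivot $p$. If $u\ge\omega$, take $p=\omega$; otherwise use the fact that $[l,u]$ is not exposed. Let $k$ be the value of the name for $\mathtt{next}(c,c',p)$ if $p<h$, and for $\mathtt{prev}(c,c',p)$ if $p>h$.

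The unfolding of this atom, instantiated at $h$ in $\widehat B_t$, gives $p<k\le h$ or $h\le k<p$ respectively, together with $c[k]\ne c'[k]$. Thus $k\in K\cap(l,u)$, and $c,c'$ differ at $k$ in the table for $A$ too. This contradicts (C). The other half of (G) is symmetric.

By Lemma 3, $A\wedge B$ is satisfiable, a contradiction. ∎

## 7 When maxdiff is the only search operation

We return to $\mathcal{ARD}(T_I)$, where no pivots and no condition on gaps are needed. The guards now have the form $h\ne i$ or $h>k$. So if the flat formula $A$ writes at no more than $w$ index variables, we have:

**(W)** If $a\approx_h^Ab$, then in any solution or table with these index values, $a$ and $b$ differ at no more than $w$ indexes above $h$.

We use the iterated diffs of [9,17]. Put $b_1=b$ and
$$\mathtt{diff}_j(a,b)=\mathtt{diff}(a,b_j),\qquad b_{j+1}=wr\big(b_j,\mathtt{diff}_j(a,b),a[\mathtt{diff}_j(a,b)]\big).$$
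The value of $\mathtt{diff}_j(a,b)$ is the $j$-th largest positive index where $a,b$ differ, or $0$ if there is none. The *depth* of an expression is its maximal nesting of $\mathtt{diff}$ symbols, so $\mathtt{diff}_j(a,b)$ has depth $j$.

**Theorem 4.** *Let $T_I$ be any index theory.*

1. *$\mathcal{ARD}(T_I)$ has strong amalgamation, hence general quantifier-free interpolation.*
2. *Let $A,B$ be jointly unsatisfiable quantifier-free $\mathcal{ARD}(T_I)$-formulae with $m$ common arrays, counting $\varepsilon$. Suppose each writes at no more than $w$ distinct index terms. Then an interpolant of depth at most $w+1$ is obtained from one $T_I\cup\mathcal{EUF}$ interpolation problem. This problem is computable in polynomial time and has $\binom m2(w+1)$ new common variables.*

*Proof.* (1) Follow the proof of (1)⇒(2) in Theorem 2, with the following changes. In Step 1, let $I$ be any strong amalgam of $M_1,M_2$ over $N$. Let $w$ bound the number of writes in each of the flat formulae $A,B$ of that proof.

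In Step 2, suppose $c[h]\ne c'[h]$ in $\mathcal M_2$, with $h\notin N$. All the $\mathtt{diff}_j(c,c')$ lie in $N$, so by induction they are all above $h$. Thus $c,c'$ differ at infinitely many indexes of $N$ above $h$. By (W), $c\not\approx^A_hc'$.

In Step 3, let $a$ be tame and $c$ common. All the $\mathtt{diff}_j(a,c)$ are positive. Otherwise $a$ would be obtained from $c$ by finitely many writes with arguments in $\mathcal N$, and so would belong to $\mathcal N$. Hence $h_j=\min_c\mathtt{diff}_j(a,c)$, where $c$ ranges over the finitely many common arrays, is a strictly decreasing sequence of positive indexes of $N$. For $j>w+1$, (W) shows that the $\approx^A_{h_j}$-class of $a$ contains no common array. Take for $h_a$ such an $h_j$, outside $X\cup Y$ and different from the indexes already chosen.

(2) Flatten $A$ and $B$. For each pair of common arrays $c,c'$, add to both formulae fresh common variables $k_1,\dots,k_{w+1}$ and the unfoldings of
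$$k_1=\mathtt{diff}(c,c'),\qquad k_{j+1}=\mathtt{prev}(c,c',k_j)\quad(1\le j\le w).$$
These unfoldings do not mention $\mathtt{prev}$, and they hold when $k_j=\mathtt{diff}_j(c,c')$. Form $A^\flat$ and $B^\flat$ from the enlarged formulae, instantiating each with its own index variables.

A model of $A^\flat\wedge B^\flat$ would give tables for the original flat formulae with domains $X\cup K$ and $Y\cup K$, where $K$ is the set of values of the new variables. The tables agree on the common arrays where both are defined.

Suppose $h\in Y\setminus(X\cup K)$ and $c[h]\ne c'[h]$ for common $c,c'$. The instances at $h$ in $B^\flat$ give $k_j>h>0$ for all $j\le w+1$, by induction. The ground parts then show that the $k_j$ are $w+1$ distinct indexes where $c,c'$ differ. By (W), $c\not\approx_h^Ac'$. Together with the symmetric argument, this proves (G), so Lemma 3 contradicts the unsatisfiability of $A\wedge B$.

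Hence $A^\flat\wedge B^\flat$ is unsatisfiable. In a $T_I\cup\mathcal{EUF}$-interpolant for this pair, interpret applications of the array symbols as reads and replace each $k_j$ by $\mathtt{diff}_j(c,c')$. ∎

**Theorem 5.** *If the index theory $T_I$ has a model with infinitely many positive indexes, then the depth $w+1$ in Theorem 4 is optimal for every $w\ge0$.*

*Proof.* The following formulae are jointly unsatisfiable, with common variables $c,y$:
$$\begin{aligned}A&\equiv c=wr(\cdots wr(a,i_1,e_1)\cdots,i_w,e_w)\wedge\mathtt{diff}(a,\varepsilon)\le y,\\ B&\equiv y<j_0<\dots<j_w\wedge\textstyle\bigwedge_{s\le w}c[j_s]\ne\bot .\end{aligned}$$

By Ramsey's theorem and compactness [6], some $I\models T_I$ contains an order-indiscernible set of positive indexes of order type $\mathbb Q$. No member is the value of a term in the others, since a nearby member would be the value of the same term. Choose members
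$$q'<y<q<p_w<\dots<p_1,$$
and let $S_r$ be the substructure generated by $y,p_1,\dots,p_r$.

Consider two assignments in $\mathrm{Fin}(I,\{\bot,e\})$. In the first, $c$ has support $\{p_1,\dots,p_w,q'\}$; it extends to a solution of $A$. In the second, $c$ has support $\{p_1,\dots,p_w,q\}$; it extends to a solution of $B$.

We show by structural induction that, for terms in $c,y$ of depth at most $r\le w$:

- an index term has the same value under both assignments, and this value lies in $S_r$;
- an element term has the same value under both;
- an array term is obtained, under both, from the same base $c$ or $\varepsilon$ by the same writes at indexes in $S_r$.

Reads cause no difficulty, since $q,q'\notin S_w$. Consider $\mathtt{diff}(s,t)$, where $s,t$ have depth at most $r<w$. The differences of $s,t$ inside $S_r$ are the same under both assignments. If the bases coincide, there are no other differences. If they do not, the largest difference outside $S_r$ is $p_{r+1}$. Either way the value is the same under both assignments and lies in $S_{r+1}$. The other cases are immediate.

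An equality between array terms of depth at most $w$ with different bases is false under both assignments, as witnessed by $q'$ or $q$. All other atoms of depth at most $w$ have the same truth value under both, by the induction. So no formula of depth at most $w$ is an interpolant. ∎

For every $w$, the formula $\mathtt{splice}(c,\varepsilon,y)=\varepsilon$ distinguishes these two assignments. Under the hypothesis of Theorem 5, it is therefore equivalent to no quantifier-free $\mathcal{ARD}(T_I)$-formula, and $\mathcal{ARI}(T_I)$ is strictly more expressive.

## 8 Conclusions and further work

Interpolation for arrays with maxdiff extends to segments exactly over the gap-separating index theories, and then holds in its general form. The specific properties of $\mathtt{prev}$ and $\mathtt{next}$ matter here: linear orders with two arbitrary monotone operations already fail to amalgamate [12]. For maxdiff alone, every index theory admits strong amalgamation and the depth bound $w+1$.

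Two algorithmic questions remain. Theorem 3 bounds the number of pivots but not the size of their definitions, and we do not know whether these can be extracted efficiently from a refutation in linear arithmetic. Also, our bounds concern plain interpolation. With free symbols applied to arrays, Theorem 2 gives the existence of interpolants but no bound.

## References

1. N. Alon. Piercing $d$-intervals. *Discrete Comput. Geom.*, 19(3):333–334, 1998.
2. P. D. Bacsich. Amalgamation properties and interpolation theorems for equational theories. *Algebra Universalis*, 5:45–55, 1975.
3. A. R. Bradley, Z. Manna, and H. B. Sipma. What's decidable about arrays? In *Proc. of VMCAI*, LNCS 3855, pages 427–442, 2006.
4. R. Bruttomesso, S. Ghilardi, and S. Ranise. Quantifier-free interpolation of a theory of arrays. *Log. Methods Comput. Sci.*, 8(2), 2012.
5. R. Bruttomesso, S. Ghilardi, and S. Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. *ACM Trans. Comput. Log.*, 15(1), 2014.
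6. C. C. Chang and H. J. Keisler. *Model Theory*. North-Holland, third edition, 1990.
7. J. Christ and J. Hoenicke. Weakly equivalent arrays. arXiv:1405.6939, 2014.
8. S. Falke, F. Merz, and C. Sinz. Extending the theory of arrays: memset, memcpy, and beyond. In *Proc. of VSTTE*, 2013.
9. S. Ghilardi, A. Gianola, and D. Kapur. Interpolation and amalgamation for arrays with MaxDiff. In *Proc. of FoSSaCS*, 2021. Extended version: arXiv:2010.07082.
10. S. Ghilardi, A. Gianola, D. Kapur, and C. Naso. Interpolation results for arrays with length and MaxDiff. *ACM Trans. Comput. Log.*, 24(4), 2023. See also arXiv:2204.11771.
11. J. Hoenicke and T. Schindler. Interpolation and the array property fragment. arXiv:1904.11381, 2019.
12. P. Lipparini. Linearly ordered sets with only one operator have the amalgamation property. arXiv:2103.00283, 2021.
13. K. L. McMillan. Interpolation and SAT-based model checking. In *Proc. of CAV*, LNCS 2725, pages 1–13, 2003.
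14. P. M. Neumann. The structure of finitary permutation groups. *Arch. Math.*, 27:3–17, 1976.
15. R. Raya and C. Ringeissen. Towards quantifier-free interpolation in array languages with unbounded data specifications. arXiv:2607.05126, 2026.
16. V. Sofronie-Stokkermans. Interpolation in local theory extensions. *Log. Methods Comput. Sci.*, 4(4), 2008.
17. N. Totla and T. Wies. Complete instantiation-based interpolation. *J. Autom. Reasoning*, 57(1):37–65, 2016.
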